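# Nearly Instance-Optimal Online Recalibration of Binary Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

An online recalibration algorithm turns a stream of binary forecasts into calibrated ones while losing little accuracy. We measure its cost by the sum of cumulative squared calibration error and squared-loss regret. We show that, up to logarithmic factors and an additive constant, the optimal expected cost against adversarial outcomes is the cost of *quantizing* the input forecasts, for every sequence of forecasts. Our main algorithm needs no horizon. It is within a factor $O(\log T)$ of optimal when the forecasts are bounded away from 0 and 1. A variant that knows $T$ is within $O(\log^2T)$ on all sequences, and some power of $\log T$ is unavoidable. The main algorithm also keeps calibration error and regret separately at $O(T^{1/3})$ on any input. This rate is optimal and removes the logarithmic factor from the best previous bound.

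---

A clinician who acts on a risk score needs to read it as a probability: among the patients given a risk of 20%, about one in five should develop the condition. Forecasts with this property are *calibrated*. Accurate models often lack it, so their outputs are post-processed, or *recalibrated*.

Kuleshov and Ermon [1, 2] posed recalibration as an online problem with adversarial data. Their main result [1, Lemma 1] achieves $\epsilon$-calibration in the limit at resolution $1/N$, with average squared-loss regret below $4/N$. Faster rates came from approachability [3] and from work on the related goal of calibeating [4, 5]. The strongest guarantees that we know of are due to Hu, Tian and Yang [6]. They bound cumulative squared calibration error and regret by $\tilde O(T^{1/3})$ for a given Lipschitz proper loss. For squared loss, they show that this is optimal in the worst case up to a logarithmic factor; for $\ell_1$ calibration their rate is tight. Separately, there are calibration algorithms that adapt to simple *outcome* processes [7, 8].

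Here, we ask how the cost of recalibration depends on the *forecasts* being recalibrated, while the outcomes remain arbitrary. We give an algorithm whose cost adapts to these forecasts and whose worst case has no logarithmic factor (Theorem 1). We then prove a lower bound for each individual sequence (Theorem 2), show that adaptation has an unbounded price (Theorem 3), and treat forecasts near 0 and 1 (Theorem 4). For instance, forecasts from a set of dimension $d\in(0,1]$ cost $O(T^{d/(d+2)})$, and forecasts with $s$ distinct values cost $O(s\log T)$.

**Online Learning and Calibration** At each step $t=1,2,\dots$, Nature reveals a raw forecast $q_t\in[0,1]$, written $p_t^F$ in [1]. The algorithm selects a distribution for its forecast $p_t\in[0,1]$. Nature picks $y_t\in\{0,1\}$ knowing the past and this distribution, but not the current random draw. Then $p_t$ and $y_t$ are revealed.

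Let $n(v)$ count the steps $t\le T$ with $p_t=v$, and let $\rho_T(v)$ be the average outcome on those steps. The cumulative calibration error and regret are
$$K_T=\sum_{v}n(v)\,(\rho_T(v)-v)^2,\qquad R_T=\sum_{t\le T}\big[(y_t-p_t)^2-(y_t-q_t)^2\big].$$
Thus $K_T/T$ and $R_T/T$ are the two quantities in [1, Lemma 1]. For another loss $\ell$, put $R_T^\ell=\sum_{t\le T}[\ell(p_t,y_t)-\ell(q_t,y_t)]$. The loss is *proper* if $\bar\ell(p,x)=x\ell(p,1)+(1-x)\ell(p,0)$ is minimized at $p=x$.

We write $\lesssim$ for inequality up to a universal constant and $\log^+u$ for $\max\{\log u,0\}$. Bounds with a factor $\log T$ assume $T\ge2$.

The *quantization cost* of $q=(q_1,\dots,q_T)$ is
$$Q(q)=\min_V\Big\{|V|+\sum_t \operatorname{dist}(q_t,V)^2\Big\},$$
where $V$ ranges over the finite nonempty subsets of $[0,1]$.

We also use a multiscale version. A *cell* of level $k\ge0$ is an interval $[i2^{-k},(i+1)2^{-k})\subseteq[0,1]$, where the last cell of each level also contains 1. The cells form a binary tree. If $N_q(I)$ counts the terms of $q$ in $I$, we set
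$$\tau(q)=\sum_{\text{cells }I}\min\{1,\;N_q(I)|I|^2\}\ \ge 1 .$$

**Lemma 1.** *For $x,q\in[0,1]^T$ and every integer $m\ge1$:*

1. $\tau(q)\le4T^{1/3}$;
2. $\tau(x)\le(2m+1)\tau(q)+\frac{4}{3m^2}\sum_t(x_t-q_t)^2$;
3. $\tau(q)\lesssim Q\log(e+T/Q^3)$, *where* $Q=Q(q)$.

*Proof.* (1) Level $k$ contributes at most $\min\{2^k,T4^{-k}\}$. Sum the two geometric series on either side of $2^k=T^{1/3}$.

(2) If $x_t\in I$ and $|x_t-q_t|\le m|I|$, then $q_t$ lies in a cell of the same level at most $m$ positions from $I$. Since $u\mapsto\min\{1,u\}$ is subadditive, such pairs $(t,I)$ contribute at most $(2m+1)\tau(q)$. For fixed $t$, the other cells containing $x_t$ have $|I|<|x_t-q_t|/m$. Their squared lengths sum to at most $4(x_t-q_t)^2/(3m^2)$.

(3) Round $q$ to an optimal $V$, obtaining $q'$. Part 2 gives $\tau(q)\le3\tau(q')+4Q/3$. Level $k$ contributes at most $\min\{2^k,Q,T4^{-k}\}$ to $\tau(q')$. At most $1+\log^+(T/Q^3)$ levels satisfy $Q<2^k<\sqrt{T/Q}$, and the others contribute $O(Q)$ in total. ∎

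The next lemma is the standard hedging step of Foster [9] and of Vovk and Shafer [10]. It lets a forecaster act as though $y_t$ were drawn with the probability that it chose.

**Lemma 2.** *Let $0<\varepsilon\le1/2$. Suppose that for all $x\in[0,1]$,*
$$xU(x,1)+(1-x)U(x,0)\le u,\qquad |U(x,1)-U(x,0)|\le b.$$
*With $O(\log(1/\varepsilon))$ evaluations of $U$, one can find a distribution on at most two points $x$ such that $\mathbb E\,U(x,y)\le u+b\varepsilon$ for both $y\in\{0,1\}$.*

*Proof.* Let $g(x)=U(x,1)-U(x,0)$, so that $U(x,y)\le u+g(x)(y-x)$. If $g(0)\le0$, take $x=0$. If $g(1)\ge0$, take $x=1$. Otherwise, bisection finds $a<a'\le a+\varepsilon$ with $g(a)>0\ge g(a')$; no continuity is needed. Mix these two points so that $\mathbb E g(x)=0$. Then $\mathbb E[g(x)(y-x)]=\mathbb E[g(x)(a-x)]\le b\varepsilon$. ∎

**Online Recalibration** Our algorithm picks a fine-grained estimate $x_t$ by hedging and then rounds it to a bucket. There is one bucket for each cell $J$, and its forecast is the midpoint of $J$. Distinct cells have distinct midpoints.

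*Rounding.* Let $c_J$ count the steps so far on which $J$ was the target, and let $n_J$ count those on which its midpoint was output.

- The *target* of $x$ is the largest cell $J\ni x$ with $c_J<|J|^{-2}$.
- A cell $J$ is *young* if $1\le n_J<|J|^{-2}$. In that case, let $d_J$ be the largest integer with $8^{d_J}n_J|J|^2\le1$. It lies between 0 and the level of $J$.
- The *chain* of a young cell $J$ consists of $J$ and its $d_J$ nearest ancestors. The largest of these cells is the *reach* of $J$.
- If the target of $x$ lies inside the reach of some young cell, then $x$ is rounded to such a cell, say one with the smallest reach. Otherwise $x$ is rounded to its target.

*Tests.* Write $e_t=y_t-x_t$, and let $M_J$ be the sum of $e_t$ over the steps rounded to $J$. With $\Theta_J=\{\pm|J|,\pm2|J|,\pm4|J|,\dots,\pm1\}$, define a mixture in the style of Robbins [11]:
$$W_J=\frac{|J|}{2}+\sum_{\theta\in\Theta_J}\frac{|J|}{4|\theta|}\exp\Big(\theta M_J-\frac{\theta^2n_J}{8}\Big).$$
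The weights sum to one, so $W_J=1$ for an unused bucket. Fix a proper loss $\ell$ that is 1-Lipschitz in $p$, and put $\psi(p)=\ell(p,1)-\ell(p,0)$. Let
$$W^{\rm cal}=\prod_JW_J,\qquad W^{\rm sq}=\exp\sum_t\Big(\theta_te_t-\frac{\theta_t^2}8\Big),\qquad W^{\ell}=\exp\sum_t\Big(\eta_te_t-\frac{\eta_t^2}8\Big),$$
where $\theta_t=q_t-p_t$ and $\eta_t=(\psi(p_t)-\psi(q_t))/2$. Their sum $W=W^{\rm cal}+W^{\rm sq}+W^\ell$ starts at 3.

> **Algorithm 1** Recalibration with adaptive buckets
>
> **Require:** A 1-Lipschitz proper loss $\ell$ (possibly zero).
>
> **for** $t=1,2,\dots$ **do**
> 1. Observe $q_t$. Let $U(x,y)$ be the value that $W$ would take after this step if $x_t=x$ and $y_t=y$.
> 2. Draw $x_t$ from the distribution of Lemma 2, with $\varepsilon=1/(8t^2)$.
> 3. Round $x_t$ to a cell and output its midpoint $p_t$.
> 4. Observe $y_t$. Update the counters and $W$.
>
> **end for**

The idea is as follows. The grid is refined only where the $x_t$ accumulate, as in the adaptive dyadic grid of [8], so both errors are governed by $\tau(x)$. When $x_t$ strays from $q_t$, the test $W^{\rm sq}$ forces a gain in accuracy, and this gain pays for the extra buckets. That lets us replace $\tau(x)$ by $\tau(q)$.

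The remaining danger is a bucket that is opened and soon abandoned, since testing it carries a logarithmic penalty. We therefore let a young bucket collect estimates from far away. Its reach blocks new buckets nearby, so the penalties average out to a constant per cell.

**Theorem 1.** *Fix any strategy of Nature and $\delta\in(0,1)$, and let $L=\log(6/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$ simultaneously,*
$$K_T+R_T\lesssim\tau+L,\tag{1}$$
$$\max\{K_T,R_T,R_T^\ell\}\lesssim\min\big\{T^{1/3},\ \tau+\tau^{2/3}G^{1/3}\big\}+L.\tag{2}$$
*Here $\tau=\tau(q_1,\dots,q_T)\lesssim Q(q)\log(e+T/Q(q)^3)$, and $G=\max\{-R_T,0\}$ is the accuracy gained over the raw forecasts. Step $t$ takes $O(\log^2(t+1))$ arithmetic operations and exponentials.*

The algorithm knows neither $T$ nor $\delta$, so integrating over $\delta$ gives bounds in expectation. In the normalization of [1], calibration error and regret are always $O(T^{-2/3})$. By Cauchy–Schwarz, the average $\ell_1$ calibration error is then $O(T^{-1/3})$, which also recovers the $\ell_1$ rate of [6].

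By (1), the regret is always $O(\tau+L)$. The calibration error can be larger only when recalibration has improved accuracy. Some allowance of this kind is necessary: even for constant $q$, the $\Omega(T^{0.54})$ lower bound on expected cumulative $\ell_1$ calibration error [12] lets Nature force $\mathbb EK_T=\Omega(T^{0.08})$.

**Analysis** Throughout, let
$$H=\sum_{t\le T}(x_t-p_t)^2,\qquad D=\sum_{t\le T}(x_t-q_t)^2.$$
We begin with a deterministic guarantee for the rounding rule.

**Lemma 3.** *For any $x\in[0,1]^T$, at most $3\tau(x)$ buckets are used, each has $n_J|J|^2\le2$, and*
$$H\le10\,\tau(x),\qquad\sum_{J:\,n_J\ge1}\log^+\frac1{n_J|J|^2}\le7\,\tau(x).$$

*Proof.* Let $\mathcal T$ be the set of cells that have been targets. Each proper ancestor $I$ of a target has $c_I=|I|^{-2}$. Hence $I$ belongs to $\mathcal T$ and contributes 1 to $\tau(x)$. It follows that $|\mathcal T|\le1+2\tau(x)\le3\tau(x)$.

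A bucket is first used as a target, so all used buckets lie in $\mathcal T$. Once $n_J$ reaches $|J|^{-2}$, the bucket is used only as a target, which happens at most $|J|^{-2}$ times. Thus $n_J|J|^2\le2$.

Next we bound $H$. A step that uses no young cell is rounded to its target $J$ and costs at most $|J|^2/4$. Since $c_J|J|^2\le\min\{1,N_x(J)|J|^2\}$, these steps cost at most $\tau(x)/4$ in total.

If a step uses a young cell $J$ with current count $n$, then $x_t$ and $p_t$ both lie in the reach of $J$. Therefore
$$(x_t-p_t)^2\le4^{d_J}|J|^2\le|J|^{2/3}n^{-2/3}.$$
The sum over $1\le n<|J|^{-2}$ is at most 3. Hence $H\le\tau(x)/4+3|\mathcal T|\le10\tau(x)$.

Finally, we claim that the chains of young cells are always pairwise disjoint as sets of tree nodes. An existing chain can only shrink. A new chain appears only when a target $J$ is used for the first time. At that moment no existing reach contains $J$, so no member of an existing chain contains $J$. Every member of the new chain does contain $J$, which proves the claim.

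All chains lie in $\mathcal T$, so $\sum_{J\text{ young}}(d_J+1)\le|\mathcal T|$. Only young cells contribute to the sum in the lemma, and each contributes less than $(d_J+1)\log8$. Since $3\log8<7$, we are done. ∎

**Lemma 4.** *Every used bucket satisfies*
$$\frac{M_J^2}{n_J}\le4\log W_J+2\log^+\frac1{n_J|J|^2}+9.$$

*Proof.* Let $\beta=|M_J|/n_J\le1$ and $z=n_J\beta^2$.

Suppose first that $\beta<|J|$. Then $z\le2$ by Lemma 3. A term with $|\theta|=|J|$ and $\theta M_J\ge0$ gives $\log W_J\ge-\frac14-\log4$, which suffices.

Otherwise, take $\theta\in\Theta_J$ with the sign of $M_J$ and $\beta/2<|\theta|\le\beta$. Its exponent is $n_J|\theta|(\beta-|\theta|/8)\ge7z/16$. Its weight is at least $|J|/(4\beta)=\frac14\sqrt{n_J|J|^2/z}$. Since $\frac12\log z\le z/(2e)\le3z/16$,
$$\log W_J\ge\frac z4-\frac12\log^+\frac1{n_J|J|^2}-\log4.\qquad∎$$

*Proof of Theorem 1.* **The tests stay bounded.** By Hoeffding's lemma, $\exp(\theta(y-x)-\theta^2/8)$ has mean at most 1 when $y\sim\mathrm{Bernoulli}(x)$. For fixed $x$, one step multiplies $W$ by a convex combination of such factors, with $|\theta|\le1$. So Lemma 2 applies with $u=W_{t-1}$ and $b=eW_{t-1}$, where $W_t$ is the value of $W$ after step $t$.

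It follows that $W_t/\prod_{s\le t}(1+e/(8s^2))$ is a nonnegative supermartingale starting at 3. The product is at most $\exp(e\pi^2/48)<2$. By Ville's inequality, with probability at least $1-\delta$ we have $W_t\le6/\delta$ for all $t$. We work on this event, on which the logarithm of each test is at most $L$.

**Calibration.** In each bucket, split $y_t-p_t=e_t+(x_t-p_t)$. Cauchy–Schwarz and Lemmas 3 and 4 give
$$K_T\le2\sum_J\frac{M_J^2}{n_J}+2H\le8L+102\,\tau(x).\tag{3}$$

**Squared loss.** Expanding around $x_t$ gives
$$R_T=2\sum_t\theta_te_t+H-D.\tag{4}$$
Also, $2\sum_t\theta_te_t\le2L+\frac14\sum_t\theta_t^2\le2L+(H+D)/2$. Hence
$$R_T\le2L+15\,\tau(x)-D/2.\tag{5}$$

**The loss $\ell$.** We use co-coercivity, as in [6]. Let $B(x,p)=\bar\ell(p,x)-\bar\ell(x,x)\ge0$. The function $\psi$ is 2-Lipschitz, and
$$B(x,p)+B(p,x)=(x-p)(\psi(p)-\psi(x)).$$
So $\psi$ is nonincreasing and $B(x,p)\le2(x-p)^2$.

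Let $\gamma=|\psi(x)-\psi(q)|$. Choose $u$ between $x$ and $q$ with $\psi(u)=(\psi(x)+\psi(q))/2$. Then $|x-u|\ge\gamma/4$, and
$$B(x,q)=B(x,u)+B(u,q)+(x-u)(\psi(q)-\psi(u))\ge\gamma^2/8.$$
These facts give $\eta_t^2/4\le(x_t-p_t)^2/2+B(x_t,q_t)$. Therefore
$$R^\ell_T=\sum_t\big[2\eta_te_t+B(x_t,p_t)-B(x_t,q_t)\big]\le2L+\tfrac52H\le2L+25\,\tau(x).\tag{6}$$

**From $\tau(x)$ to $\tau$.** Lemma 1(2) with $m=18$ gives $\tau(x)\le37\tau+D/243$. Add (3) and (5). Since $117/243<1/2$, the coefficient of $D$ is negative, and (1) follows.

The same substitution in (5) alone gives $D\lesssim\tau+L+G$. Now apply Lemma 1(2) with $m=\lceil(1+D/\tau)^{1/3}\rceil$:
$$\tau(x)\lesssim\tau+\tau^{2/3}D^{1/3}\lesssim\tau+\tau^{2/3}G^{1/3}+L.$$
We also have $\tau(x)\le4T^{1/3}$. Together with (3), (5) and (6), this proves (2).

**Running time.** The parent of a level-$k$ target has been a target $4^{k-1}$ times, so targets have level $O(\log(t+1))$. Each cell is the reach of at most one young cell and can store a pointer to it. One evaluation of $U$ therefore walks down one path and recomputes one $W_J$, in $O(\log(t+1))$ operations. Lemma 2 needs $O(\log(t+1))$ evaluations. ∎

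**Lower Bounds** We compare Algorithm 1 with a benchmark that has two advantages. Let $\mathrm{OPT}(q)$ be the infimum of $\mathbb E[K_T+R_T]$ over algorithms that know all of $q$ in advance, when the outcomes are independent with $y_t\sim\mathrm{Bernoulli}(q_t)$. An adversary can play these outcomes, so $\mathrm{OPT}(q)$ is also a lower bound in the adversarial game. Under them,
$$\mathbb ER_T=\mathbb E\sum_t(p_t-q_t)^2\ge0.\tag{7}$$

Outcomes are less noisy near 0 and 1, so buckets there should be cheaper. We therefore define
$$Q^\circ(q)=\inf_V\Big\{\sum_{v\in V}v(1-v)+\sum_t\operatorname{dist}(q_t,V)^2\Big\}.$$
If $q\in[\alpha,1-\alpha]^T$ with $0<\alpha\le1/2$, at most two points of $V$ outside that interval are useful. In that case $Q(q)\le2+2Q^\circ(q)/\alpha$.

The lower bounds of [6, 13] draw outcomes in this way for forecasts on a uniform grid. To handle an arbitrary sequence, we fit test functions to it.

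**Theorem 2.** *For every $q\in[0,1]^T$, we have $Q^\circ(q)\le726\,\mathrm{OPT}(q)+5$.*

Consequently, for every fixed $q\in[\alpha,1-\alpha]^T$ and any adversarial outcomes, Algorithm 1 satisfies
$$\mathbb E[K_T+R_T]\lesssim\alpha^{-1}\log T\,\big(1+\mathrm{OPT}(q)\big).$$

We will use the following consequence of Hölder's inequality:
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}\big/(\mathbb EZ^4)^{1/2}.\tag{8}$$

*Proof.* Cover $(0,1)$ by the *bands* $[s,2s]$ and $[1-2s,1-s]$, for $s=1/4,1/8,\dots$. Their widths sum to 1. On a band of width $s$, we have $s/2\le v(1-v)\le2s$.

The *tent* of an interval is the 1-Lipschitz function $\phi$ that equals the distance to the nearer endpoint inside the interval and vanishes outside it. The *mass* of the interval is $\sum_t\phi(q_t)^2$. It is continuous and nondecreasing in the right endpoint.

Sweep each band from left to right, and cut whenever the current interval has mass equal to the band's width. This yields finitely many *full* intervals overall, with masses $s_1,s_2,\dots$. Each band also has at most one leftover interval, whose mass is below the band's width.

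Round each $q_t$ to the nearest point among the cuts, the band endpoints, 0 and 1. In the definition of $Q^\circ$, full interval $i$ and its cut cost at most $3s_i$. The endpoints and leftover of a band of width $s$ cost at most $5s$. Thus
$$Q^\circ(q)\le3\sum_is_i+5.\tag{9}$$

Fix an algorithm and a full interval $i$, with tent $\phi$ and mass $s$. By symmetry, assume that it lies in $[s,2s]$. Let $K_{(i)}$ be the part of $K_T$ due to forecast values in its interior. Let $D_{(i)}$ be the sum of $(p_t-q_t)^2$ over steps with $p_t$ or $q_t$ in its interior. Put $u^2=\mathbb E[K_{(i)}+D_{(i)}]$ and $\xi_t=y_t-q_t$.

The sum $Z=\sum_t\phi(q_t)\xi_t$ has independent centered terms bounded by $s/2$, and $\mathbb EZ^2\ge s^2/2$. Hence
$$\mathbb EZ^4\le3(\mathbb EZ^2)^2+\tfrac{s^2}4\mathbb EZ^2\le\tfrac72(\mathbb EZ^2)^2,$$
and (8) gives $\mathbb E|Z|\ge s/3$. On the other hand,
$$Z=\sum_t\phi(p_t)(y_t-p_t)+\sum_t\phi(p_t)(p_t-q_t)+\sum_t(\phi(q_t)-\phi(p_t))\xi_t.$$

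Let $P=(\sum_t\phi(p_t)^2)^{1/2}\le\sqrt s+\sqrt{D_{(i)}}$. By Cauchy–Schwarz, the first two sums are at most $P\sqrt{K_{(i)}}$ and $P\sqrt{D_{(i)}}$ in absolute value.

The third sum is a martingale. Its second moment is at most $4s\,\mathbb ED_{(i)}$, because
$$(\phi(q_t)-\phi(p_t))^2\,q_t(1-q_t)\le4s(p_t-q_t)^2.$$
For $q_t\le4s$, this follows from the Lipschitz property. For $q_t>4s$, the left side is at most $s^2q_t/4$, and it vanishes unless $p_t\le2s$. In the latter case $(p_t-q_t)^2\ge sq_t$.

Combining these estimates,
$$s/3\le\sqrt2\,u(\sqrt s+u)+2\sqrt s\,u,$$
which forces $u^2\ge s/121$. The intervals have disjoint interiors, so by (7),
$$\sum_is_i\le121\,\mathbb E[K_T+2R_T]\le242\,\mathbb E[K_T+R_T].$$
Now apply (9). ∎

No online algorithm can match this benchmark within a constant factor. To show this, we adapt the nested instances used by Fotakis [14] for online facility location.

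**Theorem 3.** *For all large $T$ and every online algorithm, there is $q\in[1/4,3/4]^T$ with $Q(q)\le5$ and $\mathrm{OPT}(q)\le10$ such that, under independent $y_t\sim\mathrm{Bernoulli}(q_t)$,*
$$\mathbb E[K_T+R_T]\gtrsim\sqrt{\log T/\log\log T}.$$

*Proof.* Let $b\ge8$ be the largest integer with $2b^{2b^2}\le T$, and put $n=b^2$. Then $n$ has order $\log T/\log\log T$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$, and let $\mu_j=\frac12+\sum_{i\le j}\sigma_ib^{-i}$. Phase $j$ has $b^{2j}$ steps with $q_t=\mu_j$, and phase $n$ is extended to time $T$.

Since $|\mu_j-\mu_n|\le2b^{-j-1}$, we have $\sum_t(q_t-\mu_n)^2\le4$. Thus $Q(q)\le5$. Always predicting $\mu_n$ gives $\mathbb ER_T\le4$ and $\mathbb EK_T\le4+\frac14$, so $\mathrm{OPT}(q)\le10$.

The intervals $B_j=\{p:|p-\mu_j|<b^{-j}/2\}$ are nested, so the sets $A_j=B_j\setminus B_{j+1}$ are disjoint. Fix $j<n$ and let $m=b^{2j}$. Let $K_{(j)}$ be the part of $K_T$ due to values in $A_j$. Let $D_{(j)}$ be the sum of $(p_t-q_t)^2$ over steps that are in phase $j$ or have $p_t\in A_j$. We claim that
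$$u^2:=\mathbb E[K_{(j)}+D_{(j)}]\gtrsim1/b.$$
We may assume that $u^2\le1/8$.

At most $4mD_{(j)}$ steps of phase $j$ have $p_t\notin B_j$. So in expectation, at least $m/2$ have $p_t\in B_j$. Play through phase $j$ is independent of $\sigma_{j+1}$, and the two candidates for $B_{j+1}$ are disjoint. Hence in expectation at least $m/4$ steps of phase $j$ have $p_t\in A_j$.

Given the signs, $Z=\sum_t\mathbb 1\{p_t\in A_j\}(y_t-q_t)$ is a martingale sum. Let $Z'$ be its increment over phase $j$. Then $\mathbb EZ'^2\ge3m/64$, and Azuma's inequality gives $\mathbb EZ'^4\lesssim m^2$. By (8) and conditional Jensen,
$$2\,\mathbb E|Z|\ge\mathbb E|Z'|\gtrsim\sqrt m.$$

Outside phase $j$, the event $p_t\in A_j$ implies $|p_t-q_t|\ge b^{-j-1}/4$. Indeed, $|\mu_i-\mu_j|\ge b^{-j}$ for $i<j$, while $|\mu_i-\mu_{j+1}|\le b^{-j-1}/4$ for $i>j$. The number $\nu$ of steps with $p_t\in A_j$ is therefore at most $m(1+16b^2D_{(j)})$.

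By Cauchy–Schwarz, $|Z|\le\sqrt\nu\,(\sqrt{K_{(j)}}+\sqrt{D_{(j)}})$. Taking expectations gives $u^2(1+16b^2u^2)\gtrsim1$, which proves the claim.

Summing over $j<n$ and using (7), we obtain $\mathbb E[K_T+R_T]\gtrsim b$. Some fixed choice of signs attains this bound. ∎

**Forecasts Near 0 and 1** For rare events, $Q^\circ$ can be much smaller than $Q$. We can match Theorem 2 in this case too, by refining the grid faster where the variance is small. The price is one more logarithm, a known horizon, and a guarantee only in expectation.

**Theorem 4.** *Given $T$, there is an online algorithm that satisfies, against any strategy of Nature,*
$$\mathbb E[K_T+R_T]\lesssim\log^2T\cdot\mathbb EQ^\circ(q)+\log T.$$
*For every fixed $q\in[0,1]^T$, its expected cost is therefore $O(\log^2T)\,(1+\mathrm{OPT}(q))$.*

*Proof.* Let $\lambda=1+\log T$ and $w(I)=\sup_{v\in I}v(1-v)$, so that $w(I)\ge|I|/4$. Put
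$$\tau^\circ(x)=\sum_I\min\{\lambda w(I),\,N_x(I)|I|^2\}.$$

Round $x$ to the midpoint of the largest cell $J\ni x$ with $n_J|J|^2<\lambda w(J)$. Then $n_J|J|^2\le\lambda w(J)+|J|^2\le5\lambda w(J)$ at all times, so $H\le\frac54\tau^\circ(x)$. The parent $I$ of a used cell $J$ contributes $\lambda w(I)\ge\lambda w(J)$ to $\tau^\circ(x)$. Hence
$$\sum_{J\text{ used}}\lambda w(J)\le\lambda/4+2\tau^\circ(x).$$

Let $m_s$ be the count of the bucket used at step $s$, including that step. In Algorithm 1, use this rounding rule and replace $W$ by
$$\Phi_t=2\sum_{J\text{ used}}\frac{M_J^2}{n_J}-2\sum_{s\le t}\frac{x_s(1-x_s)}{m_s}+2\sum_{s\le t}\theta_se_s.$$
For $y\sim\mathrm{Bernoulli}(x)$, we have $\mathbb E(M+y-x)^2=M^2+x(1-x)$. Since also $|M_J|\le n_J$, Lemma 2 applies with $u=\Phi_{t-1}$ and $b=6$. Thus $\mathbb E\Phi_T\le2$.

In bucket $J$, the terms $x_s(1-x_s)/m_s$ sum to at most $\lambda w(J)$. The first inequality in (3) and identity (4) now give
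$$K_T+R_T\le\Phi_T+\lambda/2+8\tau^\circ(x)-D.\tag{10}$$

Fix any finite nonempty $V$. Call a cell $I$ *near* if it has a point within $5|I|$ of some $v\in V$. As in Lemma 1(2), the other cells contribute to $\tau^\circ(x)$ at most
$$\frac4{75}\sum_t\operatorname{dist}(x_t,V)^2\le\frac8{75}\Big(D+\sum_t\operatorname{dist}(q_t,V)^2\Big).$$
The levels above $\log_2T$ contribute at most 1 in total.

Consider the near cells of length $h$ at one of the remaining levels. Those with $w(I)<12h$ lie within $24h$ of 0 or 1, so their weights sum to $O(h)$. Any other near cell has $w(I)\le v(1-v)+6h$ for its point $v$, and hence $w(I)\le2v(1-v)$. Each $v$ serves at most 12 cells per level. The near cells therefore contribute
$$O\Big(\lambda+\lambda\log T\sum_{v\in V}v(1-v)\Big).$$

Substitute these bounds in (10). The coefficient of $D$ is $64/75-1<0$. The resulting inequality holds for every $V$ on every sample path, so we may take the infimum over $V$ and then expectations. The last claim follows from Theorem 2. ∎

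**Examples** We close with three consequences for Algorithm 1, which needs no knowledge of the structure in any of them.

*Forecasts of a given dimension.* Let $0<d\le1$. Suppose that all forecasts lie in a set $S$ that can be covered by $O(\varepsilon^{-d})$ intervals of length $\varepsilon$, for every $\varepsilon\le1$. Level $k$ contributes $O(\min\{2^{kd},T4^{-k}\})$ to $\tau$, so
$$\mathbb E[K_T+R_T]=O(T^{d/(d+2)}).$$

This is optimal up to a constant if $S\subseteq[1/4,3/4]$ and its covering numbers are $\Theta(\varepsilon^{-d})$. Take $\varepsilon=T^{-1/(d+2)}$, and cycle through $N=\Theta(\varepsilon^{-d})$ points of $S$ that are $\varepsilon$-separated. Any $V$ either has at least $N/2$ points or leaves at least $N/2$ of these points at distance at least $\varepsilon/2$. Hence $Q(q)=\Omega(N)$, and Theorem 2 applies. Taking $d=1$ and using (2), the minimax value of $\max\{\mathbb EK_T,\mathbb ER_T\}$ over all inputs is $\Theta(T^{1/3})$.

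*Few values or a narrow range.* If the forecasts take $s$ values, as with a clinical point score, then $Q(q)\le s$. If they lie in an interval of length $r$, a uniform grid gives $Q(q)\lesssim1+(Tr^2)^{1/3}$. In both cases, the expected cost is within a factor $O(\log T)$ of the stated bound, whatever the outcomes.

*Nearly correct forecasts.* Fix $q$, and let the outcomes be independent with means $\mu_t$. Put $\Delta=\sum_t(\mu_t-q_t)^2$ and
$$W'=\exp\sum_t\big[(p_t-q_t)(y_t-\mu_t)-(p_t-q_t)^2/8\big].$$
Hoeffding's lemma gives $\mathbb EW'\le1$. Expanding around $\mu_t$ as in (4) and (5) gives $-R_T\le2\log W'+\frac32\Delta$. Hence $\mathbb EG\le2+\frac32\Delta$. By (2) and Jensen's inequality,
$$\mathbb E\max\{K_T,R_T,R_T^\ell\}\lesssim\tau+\tau^{2/3}\Delta^{1/3}.$$
For instance, a score with $s$ values and $\Delta=O(s\log T)$ is recalibrated with expected calibration error and regret each $O(s\log T)$. The same algorithm keeps its $O(T^{1/3})$ guarantee if the score turns out to be wrong.
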